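\documentclass[reqno, 12pt]{amsart}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm,url}
\usepackage{hyperref}

\allowdisplaybreaks[4]

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\def\beq{\begin{equation}}
\def\deq{\end{equation}}

\begin{document}
\title[The optimal large deviation exponent]
{The optimal large deviation exponent for stochastic approximation with bounded drift and a gain matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study stochastic approximation in $\rr^d$ with step sizes of order $1/n$ and a symmetric positive definite gain matrix. The noise is bounded by $K_u$. The drift is continuous, is bounded by $K_g$, and points inwards with strength at least $K_\infty$ at infinity. For $K_u>K_\infty$ we find the largest $\theta_d$ such that, for every such algorithm and every $\delta>0$, a fixed deviation from the root has probability at most $\exp(-n^{\theta_d-\delta})$ for large $n$. For steps $1/n$, $\theta_1$ is the exponent $K_\infty/K_u$ of Koml\'os--R\'ev\'esz and Shi--Yu--Miao. As $d$ grows, $\theta_d$ has order $d^{-1/2}$ if $K_g=K_\infty$ and order $(K_\infty/K_g)^d$ if $K_g>K_\infty$. The examples proving optimality are stochastic gradient algorithms for convex functions, with i.i.d.\ noise and with the inverse Hessian at the minimum as gain.
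\end{abstract}

\maketitle

\section{Introduction}

Stochastic approximation locates the root $x^*$ of a function $g$ from noisy observations of its values. It originates with Robbins and Monro \cite{R-M}, and Blum \cite{B} carried it to several dimensions. Woodroofe \cite{W} and Koml\'os and R\'ev\'esz \cite{K-R} began the study of its large deviations. Renlund \cite{R} allowed random step sizes between $u_l/n$ and $u_u/n$, as they occur in unbalanced urns. Shi, Yu and Miao \cite{S-Y-M} adapted the method of \cite{K-R} to this setting and obtained an exponential inequality for a nonlinear unbalanced urn. For an algorithm on the whole line, they compared the bound $K_u$ on the noise with the limiting size $K_\infty$ of the drift. Their bound for a fixed deviation is
\beq\label{scalar}
e^{-an}\ \ \text{if}\ K_u<K_\infty,\qquad
\exp\big(-n^{K_\infty/K_u-\delta}\big)\ \ \text{if}\ K_u>K_\infty .
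\deq
The second regime arises because a bounded drift repairs an early overshoot very slowly. Toulis et al.\ \cite{T-H-A} discussed this instability for quantile estimation.

In several dimensions, Frikha and Menozzi \cite{F-M} proved Gaussian concentration for uniformly attracting drifts. Chen et al.\ \cite{C-M-Z} and Agrawal et al.\ \cite{A-M-Z} gave tail bounds, with examples of tightness, for contractive algorithms. Such hypotheses exclude a bounded drift. Hult et al.\ \cite{H-L-N-W} proved a large deviation principle for the path over a bounded interval of rescaled time, whereas the excursions behind (\ref{scalar}) last for a rescaled time of order $\log n$.

In several dimensions the update is commonly multiplied by a gain matrix $Q$. The asymptotically efficient choice is the inverse of $-g'(x^*)$; see Ruppert \cite{Ru}. On the line a constant gain has no effect on the exponent in (\ref{scalar}). This suggests asking whether an exponent independent of the gain exists in $\rr^d$, and how large it can be. Repeating the scalar argument in the natural quadratic norm only gives an exponent that tends to zero as the condition number of $Q$ grows.

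We answer both questions for symmetric positive definite gains. Exponential decay for $K_u<K_\infty$ persists. For $K_u>K_\infty$, a positive exponent $\theta_d$ works for all gains (Theorem \ref{thm1}). No larger exponent works, even for gradients of convex functions run with the efficient gain (Theorem \ref{thm2}). The number $\theta_d$ is given by an explicit convex program. For example, if the steps are $1/n$, $|g|\le K_g$ and $K_u^{-2}+K_g^{-2}\le K_\infty^{-2}$, then
$$
\theta_d=\frac{K_\infty}{K_uV_d},\qquad V_0=0,\quad
V_{j+1}^2=V_j^2+\Big(1+V_j\sqrt{K_g^2/K_\infty^2-1}\Big)^2 .
$$
In general, $\theta_d$ has order $d^{-1/2}$ when $K_g=K_\infty$, and it is exponentially small in $d$ as soon as $K_g>K_\infty$. We also identify the exact exponent of each individual algorithm with bounded monotone drift and sufficiently large bounded i.i.d.\ noise (Theorem \ref{thm3}).

The proofs rescale the algorithm at infinity, an idea of Borkar and Meyn \cite{B-M}, and lead to a differential inclusion, as in Bena\"im et al.\ \cite{B-H-S}. The exponent is determined by an extinction time. Bungert et al.\ \cite{B-B-C-N} bounded extinction times of unforced one-homogeneous gradient flows by means of a Poincar\'e constant, which here would depend on $Q$. The closest result we know is due to Gupta et al.\ \cite{G-B-R}. They showed that the path length of the gradient flow of a quadratic is at most $\sqrt d$ times the initial distance, and that widely separated eigenvalues attain this order. This corresponds to our inclusion without forcing and with $K_g=K_\infty$, and our example borrows their separation of eigenvalues. The new ingredients are a Lyapunov norm built from nested spectral subspaces of $Q$, and a convex drift built from the Lagrange multipliers of the program defining $\theta_d$.

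Section 2 describes the algorithm and states the results. Section 3 contains the lemmas and the proofs.

\section{Main results}

\subsection{Stochastic approximation algorithm with a gain matrix}
Write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product, and $B(r)$ for the closed ball of radius $r$ about $0$. For a compact convex set $D$, let $h_D(x)=\max_{p\in D}\la p,x\ra$. Given a symmetric positive definite matrix $Q$ and a function $g:\rr^d\to\rr^d$, we consider
\beq\label{sa}
X_{n+1}-X_n=\gamma_{n+1}Q\big[g(X_n)+U_{n+1}\big],\qquad X_0=x_0\in\rr^d .
\deq
The step sizes $\gamma_n>0$ and the noise vectors $U_n$ are adapted to a filtration $(\FF_n)_{n\ge0}$.

\subsection{Assumptions and some known results}
We use the following conditions, in which all constants are positive and the random inequalities hold almost surely.
\begin{enumerate}[($C_1$)]
\item $u_l/n\le\gamma_n\le u_u/n$ for all $n\ge1$.
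\item $|g(x)|\le K_g$ for all $x$.
\item $|U_n|\le K_u$ for all $n\ge1$.
\item $|\ee(\gamma_{n+1}U_{n+1}\,|\,\FF_n)|\le K_e/n^2$ for all $n\ge1$.
\item $g$ is continuous, $\la g(x),x-x^*\ra<0$ for $x\ne x^*$, and
$$
\limsup_{|x|\to\infty}\frac{\la g(x),x-x^*\ra}{|x-x^*|}\le-K_\infty .
$$
\end{enumerate}
Necessarily $K_\infty\le K_g$. For $d=1$, $(C_1)$--$(C_4)$ are the conditions used in \cite{R,S-Y-M}. The bounds (\ref{scalar}) are stated in \cite[Theorem 2.3]{S-Y-M}, one tail at a time, for non-increasing $g$; there one may take $K_\infty=\min\{|g(-\infty)|,|g(+\infty)|\}$.

For lower bounds we use the step sizes
\beq\label{step}
\gamma_n=u_u/n\ \ (n\le\nu),\qquad \gamma_n=u_l/n\ \ (n>\nu),
\deq
where $\nu$ is $\FF_0$-measurable and independent of the noise, and $\pp(\nu=k)=2^{-k}$ for $k\ge1$. If $u_l=u_u$, these are the usual deterministic steps.

\subsection{Main results}
Put $K_\perp=(K_g^2-K_\infty^2)^{1/2}$. For $\alpha\in\rr^m$, let $R_k=(\alpha_k^2+\cdots+\alpha_m^2)^{1/2}$ and $R_{m+1}=0$. For $1\le k\le m$ define
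\beq\label{phi}
\phi_k(\alpha)=K_\infty\alpha_k-K_\perp R_{k+1},\qquad
\psi_k(\alpha)=K_uR_k-\phi_k(\alpha).
\deq
When $K_u>K_\infty$, set
\beq\label{rho}
\rho_m=\min\Big\{\max_{1\le k\le m}\psi_k(\alpha):\ \alpha\in\rr^m,\ \phi_k(\alpha)\ge1\ \text{for}\ 1\le k\le m\Big\}.
\deq
Feasible vectors exist, as one sees by choosing $\alpha_m,\dots,\alpha_1$ in turn, and they have positive entries. Since $\psi_1(\alpha)\ge(K_u-K_\infty)|\alpha|$, the minimum is attained and positive. Finally, let
$$
\theta(\rho)=\frac{u_l}{u_l+u_u\rho},\qquad \theta_m=\theta(\rho_m).
$$
Deleting $\alpha_1$ shows that $\rho_{m-1}\le\rho_m$, so $\theta_m$ is non-increasing in $m$.

\begin{thm}\label{thm1}
Let $(X_n)$ be given by (\ref{sa}), assume $(C_1)$--$(C_5)$, and let $\varepsilon,\delta>0$. The following bounds hold for all sufficiently large $n$.
\begin{enumerate}[$(1)$]
\item If $K_u<K_\infty$, then $\pp(|X_n-x^*|>\varepsilon)\le e^{-an}$, with $a>0$ independent of $n$.
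\item If $K_u=K_\infty$, then $\pp(|X_n-x^*|>\varepsilon)\le\exp(-n^{1-\delta})$.
\item If $K_u>K_\infty$ and $Q$ has $m$ distinct eigenvalues, then
$$
\pp\big(|X_n-x^*|>\varepsilon\big)\le\exp\big(-n^{\theta_m-\delta}\big)\le\exp\big(-n^{\theta_d-\delta}\big).
$$
\end{enumerate}
\end{thm}

The constant $a$ and the required size of $n$ may depend on all the data, including $Q$. The exponent $\theta_d$ does not depend on $Q$, and the next theorem shows that it cannot be improved.

\begin{thm}\label{thm2}
Let $d\ge1$, $0<K_\infty\le K_g$, $K_u>K_\infty$, $0<u_l\le u_u$ and $\delta>0$. Let the $U_n$ be i.i.d.\ and uniform on the sphere of radius $K_u$, and let $\gamma_n$ be given by (\ref{step}). There exist a positive definite diagonal matrix $Q$ and a convex function $f$ with Lipschitz gradient such that:
\begin{enumerate}[$(1)$]
\item $f(x)=\frac12\la Q^{-1}x,x\ra$ near $0$, and $(C_1)$--$(C_5)$ hold with $g=-\nabla f$ and $x^*=0$;
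\item for every $x_0$, every $\varepsilon>0$ and all sufficiently large $n$,
$$
\pp\big(|X_n|>\varepsilon\big)\ge\exp\big(-n^{\theta_d+\delta}\big).
$$
\end{enumerate}
\end{thm}

\begin{prop}\label{prop1}
Let $\lambda=K_u/K_\infty>1$, $\sigma=K_g/K_\infty$ and $\tau=\sqrt{\sigma^2-1}$. Define $V_0=0$ and $V_{j+1}=\big(V_j^2+(1+\tau V_j)^2\big)^{1/2}$.
\begin{enumerate}[$(1)$]
\item We have
$$
\max\Big\{(\lambda-1)V_d,\ \big(\tau+\sqrt{\lambda^2-1}\big)V_{d-1}\Big\}\le\rho_d\le\lambda V_d-1 .
$$
The upper bound is an equality if $\lambda(1+\tau V_{d-1})\ge V_d$. This condition holds for every $d$ if $K_u^{-2}+K_g^{-2}\le K_\infty^{-2}$.
\item If $K_g=K_\infty$, then $V_d=\sqrt d$ and $\theta_d\sim\dfrac{u_lK_\infty}{u_uK_u\sqrt d}$ as $d\to\infty$.
\item If $K_g>K_\infty$, then $\sigma^{d-1}\le V_d\le\sigma^d/(\sigma-1)$. Hence $\theta_d$ lies between two positive constant multiples of $(K_\infty/K_g)^d$.
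\end{enumerate}
\end{prop}

\begin{rem}
Let $u_l=u_u$. If $K_\infty=1$, $K_g=\sqrt2$ and $K_u=2$, then
$$
\theta_1=\frac12,\qquad\theta_2=\frac1{2\sqrt5},\qquad\theta_3=\frac1{2\sqrt{11+2\sqrt5}}.
$$
If $K_g=K_\infty$ and $K_u\ge\sqrt d\,K_\infty$, then $\theta_d=K_\infty/(K_u\sqrt d)$ exactly.
\end{rem}

\begin{rem}
For $d\ge2$, Proposition \ref{prop1} gives $\rho_d\ge\tau$. This has two consequences with no analogue on the line. First, $\theta_d\to0$ as $K_g\to\infty$, so even in the plane no exponent depending only on $K_\infty$, $K_u$, $u_l$ and $u_u$ is valid. Second, if $K_g>K_\infty$, the exponent jumps at the threshold: the value $1$ is valid for $K_u=K_\infty$, but $\theta_d\le\theta(\tau)<1$ for every $K_u>K_\infty$.
\end{rem}

\begin{rem}
For $d=1$ we have $\rho_1=\lambda-1$. Thus $\theta_1=K_\infty/K_u$ if $u_l=u_u$, and $\theta_1$ is smaller if $u_l<u_u$. A scalar gain can be absorbed into the steps. Theorem \ref{thm2} with $K_g=K_\infty$ therefore shows that the exponents in parts (2) and (4) of \cite[Theorem 2.3]{S-Y-M} must be lowered when $u_l<u_u$. Our proofs do not use that theorem.
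\end{rem}

\subsection{The exponent of a single algorithm}
Let $C,D\subset\rr^d$ be compact convex sets with $0\in C$, and let $h:\rr^d\to\rr$ be continuous and positively homogeneous of degree one. A \emph{control} is a measurable function $\xi:[0,\infty)\to C$ that vanishes on $(1,\infty)$. A \emph{trajectory} of $(C,D,h)$ with control $\xi$ is a function $v$ such that, for some measurable $p$,
\beq\label{traj}
v(t)=\int_0^t(\xi-p)\,ds,\qquad p\in D\ \text{ and }\ \la p,Qv\ra\ge h(Qv)\ \ \text{a.e.}
\deq
Let $\rho(C,D,Q)$ be the least $\rho\ge0$ such that all trajectories of $(C,D,h_D)$ vanish on $[1+\rho,\infty)$.

\begin{thm}\label{thm3}
Let $g$ satisfy $(C_2)$, $(C_5)$ and $\la g(x)-g(y),x-y\ra\le0$ for all $x,y$. Let the $U_n$ be i.i.d., bounded and centered, and let $\gamma_n$ be given by (\ref{step}). Denote by $C$ the convex hull of the support of $U_1$, and by $D$ the closed convex hull of $-g(\rr^d)$. If $C\not\subset D$, then $0<\rho(C,D,Q)<\infty$ and, for every $\varepsilon>0$,
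$$
\lim_{n\to\infty}\frac{\log\big(-\log\pp(|X_n-x^*|>\varepsilon)\big)}{\log n}=\theta\big(\rho(C,D,Q)\big).
$$
\end{thm}

\section{Proofs of main results}

We translate so that $x^*=0$, and assume $(C_1)$--$(C_5)$ in the lemmas. Put
$$
\Gamma_n=\sum_{i=1}^n\gamma_i,\qquad \|x\|=\la Q^{-1}x,x\ra^{1/2},\qquad
\Omega_k(\zeta)=\Big\{\sup_{n>k}\Big|\sum_{i=k+1}^n\gamma_iU_i\Big|\le\zeta\Big\}.
$$
Since $\varepsilon$ is arbitrary, it is enough to prove the upper bounds with $\|X_n\|$ in place of $|X_n|$. The first four lemmas reduce them to a question about trajectories.

\begin{lem}\label{lem1}
For each $\zeta>0$ there is $c>0$ such that $\pp(\Omega_k(\zeta)^c)\le e^{-ck}$ for all large $k$.
\end{lem}

\begin{proof}
By $(C_4)$, $\sum_{i>k}|\ee(\gamma_iU_i|\FF_{i-1})|\le2K_e/k\le\zeta/2$ for large $k$. The martingale differences $\gamma_iU_i-\ee(\gamma_iU_i|\FF_{i-1})$ are bounded by $2u_uK_u/i$, and $\sum_{i>k}i^{-2}\le1/k$. The maximal Azuma--Hoeffding inequality, applied to each coordinate at level $\zeta/(2\sqrt d)$, gives
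\[
\pp(\Omega_k(\zeta)^c)\le2d\exp\Big(-\frac{\zeta^2k}{32\,d\,u_u^2K_u^2}\Big).\qedhere
\]
\end{proof}

\begin{lem}\label{lem2}
For each $\varepsilon>0$ there are $\zeta\in(0,1]$, $c>0$ and $k_1$ such that, on $\Omega_k(\zeta)$ and for $n\ge j\ge k\ge k_1$,
$$
c(\Gamma_n-\Gamma_j)\ge\|X_j\|\quad\Longrightarrow\quad\|X_n\|\le\varepsilon .
$$
\end{lem}

\begin{proof}
By $(C_5)$ there is $c>0$ with $\la g(x),x\ra\le-8c\|x\|$ whenever $\|x\|\ge\varepsilon/4$. For $i\ge k$, let $S_i=Q\sum_{r=k+1}^i\gamma_rU_r$ and $Y_i=X_i-S_i$. Then $Y_{i+1}=Y_i+\gamma_{i+1}Qg(X_i)$. Choose $\zeta$ so small that $\|S_i\|\le\varepsilon/4$ and $K_g|S_i|\le c\varepsilon$ on $\Omega_k(\zeta)$.

If $\|Y_i\|\ge\varepsilon/2$, then $\|X_i\|\ge\|Y_i\|/2\ge\varepsilon/4$, and so
$$
\la g(X_i),Y_i\ra\le-4c\|Y_i\|+c\varepsilon\le-2c\|Y_i\|.
$$
For large $k$ it follows that
$$
\|Y_{i+1}\|^2\le\|Y_i\|^2-4c\gamma_{i+1}\|Y_i\|+O(\gamma_{i+1}^2)\le(\|Y_i\|-c\gamma_{i+1})^2 .
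$$
If $\|Y_i\|<\varepsilon/2$, then $\|Y_{i+1}\|\le3\varepsilon/4$ for large $k$. By induction,
$$
\|Y_n\|\le\max\big\{\|Y_j\|-c(\Gamma_n-\Gamma_j),\ 3\varepsilon/4\big\}.
$$
Together with $\|X_i-Y_i\|\le\varepsilon/4$, this proves the lemma.
\end{proof}

Call $(C,D,h)$ \emph{admissible} if $U_n\in C$ a.s., $-g(\rr^d)\subset D$, and for every $\eta>0$ there is $M_\eta$ such that
\beq\label{adm}
-\la g(x),x\ra\ge h(x)-\eta|x|-M_\eta\qquad\text{for all }x.
\deq
A \emph{$k$-path} is a deterministic sequence $(X_n,\gamma_n,U_n)$ satisfying (\ref{sa}), $(C_1)$, $U_n\in C$ and the inequality that defines $\Omega_k(1)$. For a $k$-path put $t_n=\Gamma_n/\Gamma_k$. On $[t_n,t_{n+1})$ let $\xi^k=U_{n+1}$ and $p^k=-g(X_n)$, and define
$$
v^k(t)=\frac{Q^{-1}x_0}{\Gamma_k}+\int_0^t(\xi^k-p^k)\,ds .
$$
The functions $v^k$ have a common Lipschitz constant, and $Qv^k(t_n)=X_n/\Gamma_k$.

\begin{lem}\label{lem3}
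Let $(C,D,h)$ be admissible. Any sequence of $k$-paths with $k\to\infty$ has a subsequence along which $v^k\to v$ and $\int_0^\cdot\xi^k\to\int_0^\cdot\xi$ locally uniformly, where $v$ is a trajectory with control $\xi$. Every control that is a step function has a trajectory. If $h=h_D$, each control has at most one trajectory.
\end{lem}

\begin{proof}
Along a subsequence, $\xi^k\to\xi$ and $p^k\to p$ weakly in $L^2$ on bounded intervals. The limits take values in $C$ and $D$, because these sets are closed and convex. The primitives converge locally uniformly, being equi-Lipschitz. For $t>1$ we have $|\int_1^t\xi^k|\le1/\Gamma_k\to0$, so $\xi$ is a control.

The mesh of $(t_n)$ is at most $u_u/\Gamma_k\to0$. Apply (\ref{adm}) to $X_n$ and divide by $\Gamma_k$. Uniformly on bounded intervals, we get
$$
\la p^k,Qv^k\ra\ge h(Qv^k)-\eta|Qv^k|-o(1).
$$
Integrate over any bounded interval, let $k\to\infty$, and then let $\eta\to0$. This gives (\ref{traj}).

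For a step control $\xi$, apply the first assertion to the $k$-paths with $\gamma_n=u_l/n$, $U_{n+1}=\xi(t_n)$ for $n<k$, and $U_{n+1}=0$ for $n\ge k$. Finally, let $h=h_D$ and let $v,\tilde v$ have the same control. Since $p$ and $\tilde p$ maximize $\la\cdot,Qv\ra$ and $\la\cdot,Q\tilde v\ra$ over $D$,
$$
\frac{d}{dt}\la Q(v-\tilde v),v-\tilde v\ra=-2\la p-\tilde p,Qv-Q\tilde v\ra\le0 .
$$
Hence $v=\tilde v$.
\end{proof}

\begin{lem}\label{lem4}
Suppose that $\rho\ge0$ and that all trajectories of an admissible triple vanish at time $1+\rho$. Then, for all $\varepsilon,\delta>0$ and all large $n$,
$$
\pp(\|X_n\|>\varepsilon)\le\exp\big(-n^{\theta(\rho)-\delta}\big).
$$
\end{lem}

\begin{proof}
Choose $\beta>0$ with $\theta(\rho)-\delta<\beta<\theta(\rho)$, and let $k=\lceil n^\beta\rceil$. Let $j$ be the first index with $\Gamma_j\ge(1+\rho)\Gamma_k$. Then $\|X_j\|=o(\Gamma_k)=o(\log n)$ uniformly over all $k$-paths. Indeed, otherwise Lemma \ref{lem3} would produce a trajectory with $v(1+\rho)\ne0$. On the other hand, by $(C_1)$,
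$$
\Gamma_n-\Gamma_j\ge(\Gamma_n-\Gamma_k)-\rho\Gamma_k-u_u\ge\big[u_l(1-\beta)-u_u\rho\beta\big]\log n-O(1),
$$
and the bracket is positive. By Lemma \ref{lem2}, $\|X_n\|\le\varepsilon$ a.s.\ on $\Omega_k(\zeta)$ for large $n$. Now apply Lemma \ref{lem1}.
\end{proof}

The next lemma is the estimate that does not depend on the size of the eigenvalues of $Q$.

\begin{lem}\label{lem5}
Suppose that $K_u>K_\infty$ and that $Q$ has $m$ distinct eigenvalues. Then every trajectory of $(B(K_u),B(K_g),K_\infty|\cdot|)$ vanishes on $[1+\rho_m,\infty)$.
\end{lem}

\begin{proof}
Let $q_1>\cdots>q_m$ be the eigenvalues. Write $z=z_1+\cdots+z_m$ for the decomposition into the corresponding eigenspaces, and put $P_kz=z_1+\cdots+z_k$. Fix a minimizer $\alpha$ in (\ref{rho}), and define
$$
Z=\Big\{z:\ \sum_{j\le k}\frac{q_k}{q_j}|z_j|^2\le\alpha_k^2\ \text{ for }1\le k\le m\Big\},\qquad L(v)=\max_{z\in Z}\la z,v\ra .
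$$
Every $z\in Z$ satisfies $|z_j|\le\alpha_j$ for all $j$. Thus $Z$ is a compact convex symmetric neighborhood of $0$, and $L$ is a norm.

Let $v\ne0$, let $z\in Z$ attain $L(v)$, and put $e=Qv/|Qv|$. We claim that any $p$ with $|p|\le K_g$ and $\la p,e\ra\ge K_\infty$ satisfies
\beq\label{key}
\la z,p\ra\ge1\qquad\text{and}\qquad K_u|z|-\la z,p\ra\le\rho_m .
\deq
The convex constraints defining $Z$ are strict at $0$, so the Kuhn--Tucker conditions hold. They give
$$
Qv=\sum_{i=1}^m\mu_iP_iz,\qquad\mu_i\ge0,
$$
where $\mu_i>0$ only if the $i$th constraint is an equality. Let $k$ be the least index with $\mu_k>0$, and put $A=|P_kz|$. Since $q_k/q_j\le1$ for $j\le k$,
$$
\alpha_k\le A\le A':=(\alpha_1^2+\cdots+\alpha_k^2)^{1/2}.
$$
Moreover,
$$
\la z,Qv\ra=\sum_{i\ge k}\mu_i|P_iz|^2\ge A\sum_{i\ge k}\mu_i|P_iz|\ge A|Qv|.
$$
So $\la z,e\ra\ge A$, and the component of $z$ orthogonal to $e$ has length at most $(|z|^2-A^2)^{1/2}\le R_{k+1}$. The component of $p$ orthogonal to $e$ has length at most $K_\perp$. Therefore
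$$
\la z,p\ra\ge K_\infty A-K_\perp R_{k+1}\ge\phi_k(\alpha)\ge1
$$
and
$$
K_u|z|-\la z,p\ra\le F(A):=K_u\big(A^2+R_{k+1}^2\big)^{1/2}-K_\infty A+K_\perp R_{k+1}.
$$
The function $F$ is convex, and $F(\alpha_k)=\psi_k(\alpha)$. Since $A'\ge\alpha_1$ and $R_{k+1}\le R_2$, we also have $F(A')\le\psi_1(\alpha)$. Hence $F(A)\le\rho_m$, which proves (\ref{key}).

Now let $v(\cdot)$ be a trajectory. At almost every $t$, both $v$ and $L(v)$ are differentiable. If $z$ attains $L(v(t))$, then $s\mapsto L(v(s))-\la z,v(s)\ra$ has a minimum at $t$, so
$$
\frac{d}{dt}L(v(t))=\la z,\xi(t)-p(t)\ra .
$$
If $v(t)=0$, we may take $z=0$. By (\ref{key}), the derivative is at most $\rho_m$ on $(0,1)$, and it is at most $-1$ when $t>1$ and $v(t)\ne0$. Since $v(0)=0$, the lemma follows.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm1}}]
{\bf (1).} For some constant $M$,
$$
\|X_{n+1}\|^2\le\|X_n\|^2+\gamma_{n+1}\big(2\la g(X_n),X_n\ra+2K_u|X_n|+M\big).
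$$
By $(C_5)$ and $K_u<K_\infty$, the last term is negative when $|X_n|$ is large. The increments of $X_n$ are bounded, so $\sup_n\|X_n\|$ is bounded by a deterministic constant. For $k=\lfloor\eta n\rfloor$ with $0<\eta<1$, we have $\Gamma_n-\Gamma_k\ge u_l\log(1/\eta)-o(1)$. Choose $\eta$ small, apply Lemma \ref{lem2} with $j=k$, and then apply Lemma \ref{lem1}.

{\bf (2) and (3).} The triple $(B(K_u),B(K_g),K_\infty|\cdot|)$ is admissible. If $K_u=K_\infty$, its trajectories satisfy $\frac{d}{dt}\la Qv,v\ra=2\la\xi-p,Qv\ra\le0$. They therefore vanish identically, and Lemma \ref{lem4} applies with $\rho=0$. If $K_u>K_\infty$, it applies with $\rho=\rho_m$, by Lemma \ref{lem5}.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm3}}]
{\bf Step 1: the upper bound.} Monotonicity gives
$$
-\la g(x),x\ra\ge-\la g(y),x\ra-2K_g|y| .
$$
Choose finitely many $y$ such that the points $-g(y)$ form an $\eta$-net of $-g(\rr^d)$, and maximize over them. This proves (\ref{adm}) for $h=h_D$, so $(C,D,h_D)$ is admissible.

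Put $\rho=\rho(C,D,Q)$. By $(C_5)$, $h_D\ge K_\infty|\cdot|$, so Lemma \ref{lem5} with a large $K_u$ shows that $\rho<\infty$. Next take $z\in C\setminus D$ and the control equal to $z$ on $[0,1]$. Its trajectory has $v(1)\in z-D$, so $v(1)\ne0$ and $\rho>0$. Lemma \ref{lem4} now gives the upper bound on the probability.

{\bf Step 2: the lower bound.} Fix $\beta\in(\theta(\rho),1)$, and put
$$
t^*=1+\frac{u_l(1-\beta)}{u_u\beta}\in(1,1+\rho).
$$
Along any trajectory, $\la Qv,v\ra$ is non-increasing after time $1$. Hence some trajectory $v$, with control $\xi$, has $v(t^*)\ne0$. By the compactness and uniqueness in Lemma \ref{lem3}, there is $\eta>0$ such that, for all large $k$, every $k$-path satisfies
\beq\label{near}
\sup_{t\le1}\Big|\int_0^t(\xi^k-\xi)\,ds\Big|\le3\eta\quad\Longrightarrow\quad|v^k(t^*)|\ge\frac12|v(t^*)| .
\deq

There is a step function $\tilde\xi$ on $[0,1]$, with finitely many values, all in the support of $U_1$, such that $\sup_{t\le1}|\int_0^t(\tilde\xi-\xi)|\le\eta$. To construct it, cut $[0,1]$ into short intervals. Write the mean of $\xi$ on each interval as a convex combination of points of the support, and subdivide that interval according to the weights.

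Let $k=\lceil n^\beta\rceil$. On $\{\nu=k\}$ the times $t_i$ are deterministic, and $t_n\to t^*$. Consider the event
$$
E_k=\{\nu=k\}\cap\big\{|U_{i+1}-\tilde\xi(t_i)|\le\eta\ \text{for}\ 0\le i<k\big\}
\cap\Big\{\sup_{j>k}\Big|\sum_{i=k+1}^j\frac{u_lU_i}{i}\Big|\le1\Big\}.
$$
Its three parts are independent. The second has probability at least $c^k$ for some $c>0$. The third has probability at least $1/2$ for large $k$, by Lemma \ref{lem1}. Thus $\pp(E_k)\ge e^{-Mk}$ for a constant $M$.

On $E_k$ the algorithm is a.s.\ a $k$-path. The hypothesis of (\ref{near}) holds for large $k$, because the mesh tends to zero. Hence $|Q^{-1}X_n|=\Gamma_k|v^k(t_n)|\to\infty$ uniformly on $E_k$. It follows that $\pp(|X_n|>\varepsilon)\ge\exp(-M\lceil n^\beta\rceil)$ for large $n$. Letting $\beta\downarrow\theta(\rho)$ completes the proof.
\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm2}}]
We construct $D$ and $Q$ for which $\rho(B(K_u),D,Q)$ is nearly $\rho_d$. The drift will clear one coordinate at a time, pushing the later coordinates outwards as hard as $(C_2)$ allows. Let $e_1,\dots,e_d$ be the standard basis. Subscripts on other vectors now denote coordinates.

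{\bf Step 1: the multipliers.} Choose $a,b,c$ with
$$
K_\infty\le a<c<K_u,\qquad b\ge0,\qquad a^2+b^2=K_g^2,
$$
and with $a>K_\infty$ unless $K_g=K_\infty$. In this proof, $\phi_k$, $\psi_k$ and $\bar\rho$ denote the quantities (\ref{phi}) and (\ref{rho}) for $m=d$, with $(a,b,c)$ in place of $(K_\infty,K_\perp,K_u)$. We have
\beq\label{lsc}
\liminf\bar\rho\ge\rho_d\qquad\text{as }(a,b,c)\to(K_\infty,K_\perp,K_u).
\deq
Indeed, minimizers satisfy $(c-a)|\alpha|\le\bar\rho$, and their limit points are feasible for the original program.

Fix a minimizer $\alpha$. Its entries are positive, so the functions involved are differentiable there. Their gradients are $\nabla\phi_k=p^{(k)}$ and $\nabla\psi_k=\xi^{(k)}-p^{(k)}$, where
$$
p^{(k)}=ae_k-b\sum_{j>k}\frac{\alpha_j}{R_{k+1}}e_j,\qquad
\xi^{(k)}=c\sum_{j\ge k}\frac{\alpha_j}{R_k}e_j .
$$
The program is convex and $2\alpha$ is strictly feasible. The Kuhn--Tucker conditions therefore give $s_k,r_k\ge0$ with
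\beq\label{kkt}
\sum_ks_k=1,\qquad\sum_ks_k\xi^{(k)}=\sum_k(s_k+r_k)p^{(k)} .
\deq
Here $s_k>0$ only if $\psi_k(\alpha)=\bar\rho$, and $r_k>0$ only if $\phi_k(\alpha)=1$. Taking the inner product of the second identity with $\alpha$ gives $\sum_kr_k=\bar\rho$. Also,
\beq\label{order}
r_k>0\quad\Longrightarrow\quad s_j=0\ \text{ for all }j>k,
\deq
because in that case $\psi_j(\alpha)\le cR_j-1<cR_k-1=\psi_k(\alpha)\le\bar\rho$.

{\bf Step 2: the control and a model path.} Let $T_0=0$, $T_k=\sum_{j\le k}(s_j+r_j)$ and $I_k=(T_{k-1},T_k)$. Thus $T_d=1+\bar\rho$. Put $\xi=\xi^{(k)}$ during the first $s_k$ time units of $I_k$, and $\xi=0$ elsewhere. By (\ref{order}), these initial pieces fill $[0,1]$ up to finitely many points, so $\xi$ is a control. Put $\bar p=p^{(k)}$ on $I_k$, and $\bar v(t)=\int_0^t(\xi-\bar p)\,ds$ for $t\le T_d$.

By (\ref{kkt}), $\bar v(T_d)=0$. The $k$th coordinates of $\xi$ and $\bar p$ vanish after $T_k$, so $\bar v_k(T_k)=0$. Let $k_0$ be the least index with $s_{k_0}>0$. By (\ref{order}), $T_{k_0-1}=0$.

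For $k>k_0$, the function $\bar v_k$ is non-decreasing on $[0,T_{k-1}]$ and strictly increasing on $[0,s_{k_0}]$. Hence $\bar v_k(T_{k-1})>0$, and $I_k$ is not empty. Each $\bar v_k$ is concave on $I_k$. It is therefore positive there if $k>k_0$, and non-negative if $k=k_0$.

Now add $(K_u-c)e_{k_0}$ to $\xi$ on the first half of $(0,s_{k_0})$, and subtract the same vector on the second half. We keep the notation $\xi,\bar v$, and note that $|\xi|\le K_u$. The only change in $\bar v$ is that $\bar v_{k_0}$ becomes strictly larger on $(0,s_{k_0})$. On the rest of $I_{k_0}$, if any, it equals $a(T_{k_0}-t)$. Thus, for $k_0\le k\le d$,
\beq\label{model}
\bar v_k>0\ \text{on}\ I_k\ne\emptyset,\qquad\bar v_k(T_k)=0,\qquad\xi_1=\cdots=\xi_{k-1}=0\ \text{after}\ T_{k-1}.
\deq

{\bf Step 3: the drift and the gain.} Let $D$ be the convex hull of $B(K_\infty)$ and $p^{(1)},\dots,p^{(d)}$. Then $B(K_\infty)\subset D\subset B(K_g)$, and
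\beq\label{vertex}
p_k\le a\ \text{ for all }p\in D,\ \text{ with equality only at }p=p^{(k)}.
\deq
To see this, note that $p^{(j)}_k\le0$ for $j\ne k$. On the ball we have $p_k\le K_\infty<a$, except when $K_g=K_\infty$. In that case $p^{(k)}=K_\infty e_k$ is the unique maximizer over the ball.

For $\eta\in(0,1)$ define
$$
Q_\eta=\operatorname{diag}(\eta,\eta^2,\dots,\eta^d),\qquad
f(x)=\max_{p\in D}\Big\{\la p,x\ra-\frac12\la Q_\eta p,p\ra\Big\}.
$$
As the conjugate of a strongly convex function, $f$ is convex and has a Lipschitz gradient, which equals the maximizing $p$. In particular, $\nabla f(Q_\eta p)=p$ for $p\in D$. So the range of $\nabla f$ is $D$, and $f(x)=\frac12\la Q_\eta^{-1}x,x\ra$ near $0$. Moreover,
$$
\la\nabla f(x),x\ra\ge f(x)\ge K_\infty|x|-K_\infty^2/2,
$$
and $f(x)>0$ for $x\ne0$. This proves assertion (1) for $Q=Q_\eta$.

{\bf Step 4: trajectories follow the model path.} By Lemma \ref{lem3}, for the gain $Q_\eta$ the triple $(B(K_u),D,h_D)$ has a trajectory $v^\eta=\int_0^\cdot(\xi-p^\eta)$ with control $\xi$. Let $\eta\to0$ along a sequence such that, on $[0,T_d]$, $v^\eta\to v$ uniformly and $p^\eta\to p$ weakly. Then $p\in D$ a.e.\ and $v'=\xi-p$. We show that $v=\bar v$.

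Put $N_0=0$ and, for $1\le k\le d$,
$$
N_k=\Big(\sum_{j\le k}\eta^{j-k}(v^\eta_j)^2\Big)^{1/2},\qquad
y^{(k)}=\sum_{j\le k}\eta^{j-k}v_j^\eta e_j .
$$
Then $|y^{(k)}|\ge N_k$, and $\eta^{-k}Q_\eta v^\eta=y^{(k)}+O(\eta)$ uniformly on $[0,T_d]$. Since $p^\eta$ maximizes $\la\cdot,Q_\eta v^\eta\ra$ over $D$, there is $M$ independent of $\eta$ such that, almost everywhere,
\beq\label{energy}
\frac12(N_k^2)'=\la\xi-p^\eta,y^{(k)}\ra\le\la\xi,y^{(k)}\ra-h_D(y^{(k)})+M\eta .
\deq
We prove by induction on $k=k_0-1,\dots,d$ that
\beq\label{ind}
v=\bar v\ \text{on}\ [0,T_k]\qquad\text{and}\qquad N_k(T_k)\to0 .
\deq
The case $k=k_0-1$ is clear, since $T_{k_0-1}=0$. Assume (\ref{ind}) for $k-1$. By (\ref{model}) and (\ref{energy}), after time $T_{k-1}$ we have
$$
\frac12(N_{k-1}^2)'\le-K_\infty N_{k-1}+M\eta .
$$
So $N_{k-1}$ decreases with speed at least $K_\infty/2$ while it exceeds $2M\eta/K_\infty$. Its value at $T_{k-1}$ tends to zero. Hence, for each $t\in(T_{k-1},T_k]$, we have $N_{k-1}(t)=O(\eta)$, and consequently
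\beq\label{conv}
N_k(t)^2=v_k^\eta(t)^2+\eta^{-1}N_{k-1}(t)^2\longrightarrow v_k(t)^2 .
\deq
On $I_k$ we have $\la\xi,y^{(k)}\ra=\xi_kv_k^\eta$ and $h_D(y^{(k)})\ge\la p^{(k)},y^{(k)}\ra=av_k^\eta$. Integrate (\ref{energy}) over compact subintervals of $I_k$, and pass to the limit using (\ref{conv}). This gives
$$
v_k(\xi_k-p_k)=\frac12(v_k^2)'\le v_k(\xi_k-a)\qquad\text{a.e.\ on }I_k .
$$
Since $p_k\le a$ and $v(T_{k-1})=\bar v(T_{k-1})$, we have $v_k\ge\bar v_k>0$ on $I_k$. It follows that $p_k=a$ a.e.\ on $I_k$, and then $p=p^{(k)}$ by (\ref{vertex}). Thus $v=\bar v$ on $[0,T_k]$. Finally, $N_k(T_k)\to|\bar v_k(T_k)|=0$ by (\ref{conv}). This proves (\ref{ind}).

{\bf Step 5: conclusion.} Fix $t\in I_d$ with $t>1$. Since $v_d(t)=\bar v_d(t)>0$, we have $v^\eta(t)\ne0$ for some $\eta$. Hence
$$
\rho(B(K_u),D,Q_\eta)\ge t-1 .
$$
In particular $B(K_u)\not\subset D$, since otherwise $\la Q_\eta v^\eta,v^\eta\ra$ would be non-increasing from time $0$. We may take $t$ arbitrarily close to $1+\bar\rho$. By (\ref{lsc}), we can therefore choose $(a,b,c)$, then $t$, and then $\eta$, so that
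$$
\theta\big(\rho(B(K_u),D,Q_\eta)\big)<\theta_d+\delta .
$$
Theorem \ref{thm3}, with $g=-\nabla f$ and $C=B(K_u)$, gives assertion (2).
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop1}}]
Rescaling $\alpha$, we may assume that $(K_\infty,K_\perp,K_u)=(1,\tau,\lambda)$.

{\bf (1).} The vector with entries $\alpha^0_k=1+\tau V_{d-k}$ has $R_k=V_{d-k+1}$ and $\phi_k=1$ for all $k$. Hence $\rho_d\le\lambda V_d-1$. By backward induction on $k$, every feasible $\alpha$ satisfies $\alpha_k\ge\alpha_k^0$ for all $k$. The lower bounds follow from
$$
\psi_1=\lambda R_1-\alpha_1+\tau R_2,\qquad\alpha_1\le R_1,\qquad\alpha_1+\sqrt{\lambda^2-1}\,R_2\le\lambda R_1 .
$$
If $\lambda(1+\tau V_{d-1})\ge V_d$, then all entries of $\nabla\psi_1(\alpha^0)$ are non-negative. By convexity, $\psi_1(\alpha)\ge\psi_1(\alpha^0)=\lambda V_d-1$ for every feasible $\alpha$. The condition $K_u^{-2}+K_g^{-2}\le K_\infty^{-2}$ means that $\tau>0$ and $\lambda^2\ge1+\tau^{-2}$. It suffices because $V_d^2\le(1+\tau^{-2})(1+\tau V_{d-1})^2$.

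{\bf (2).} Here $\tau=0$, so $V_d=\sqrt d$ and $\rho_d\le\lambda\sqrt d$. Fix $\beta\in(0,1)$, suppose that $\rho_d\le\beta^2\lambda\sqrt d$, and let $\alpha$ be a minimizer. For $k\le(1-\beta^2)d$ we have $R_k\ge\beta\sqrt d$, and hence
$$
\alpha_k\ge\lambda R_k-\rho_d\ge(1-\beta)R_{k+1}.
$$
So $R_k^2\ge(1+(1-\beta)^2)R_{k+1}^2$ for these $k$, and $R_1$ is exponentially large in $d$. For large $d$ this contradicts $(\lambda-1)R_1\le\rho_d$. Therefore $\rho_d\sim\lambda\sqrt d$, which gives the asymptotics of $\theta_d$.

{\bf (3).} From $V_{j+1}^2=\sigma^2V_j^2+2\tau V_j+1$ we get $\sigma V_j\le V_{j+1}\le\sigma V_j+1$. Since $V_1=1$, the bounds on $V_d$ follow. The order of $\theta_d$ then follows from (1).
\end{proof}

\end{document}
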